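# Constant-Factor Approximation of Firm Power Allocation in Meshed Networks with Matched Lines and Constant Headroom

Claude

*Autonomous unpublished manuscript*

**Abstract**—Selecting inelastic power demands under line capacities is known to be inapproximable in networks with cycles. The hard instances use a demand that overloads a line on its own and must be offset by others. This paper studies *firm* allocations, which stay feasible when any of the served users switch off. We assume that the lines of each cycle share one impedance angle (*matched* lines), and that the smallest capacity is $H>1$ times the largest demand (*headroom* $H$). For every fixed $H>1$, we give a randomized constant-factor approximation to the best firm allocation. It allows any topology and any phase angles of the demands, and it violates no constraint. The result holds in the linear flow model, where the ratio tends to 1 as $H$ grows. It also holds under the exact AC equations with one source, provided that voltages are confined to a disk of radius at most $1/4$ per unit and this limit has the same headroom. The main tool is a structure theorem: in any matched network, the vectors of line currents caused by $n$ unit transfers are covered by $O(n/\gamma^2)$ cubes of radius $\gamma$. This bound is tight and does not depend on the size of the network. Finally, dropping firmness, matched lines or the condition $H>1$ makes approximation within $n^{\epsilon-1}$ NP-hard.

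**Keywords**—Approximation Algorithms, Meshed Networks, Inelastic Demands, Electrical Flows, Random Spanning Trees.

## I. INTRODUCTION

A grid operator must often accept or refuse a request for power as a whole. The operator cannot choose a route for an accepted request, because Kirchhoff's laws spread its current over the network. In AC systems the demands are also complex numbers. Hence two users can load the same line in opposite directions, either because their phases differ or because they sit on opposite sides of a cycle.

Khonji, Chau and Elbassioni [12] showed that both effects cause inapproximability. In particular, a resistive network with a single cycle admits no bi-criteria approximation unless P=NP. They suggested that positive results would need a restricted topology, and the subsequent algorithms [11], [13], [14] are for trees and paths.

Their reductions have two features. A single demand can exceed a capacity, and the optimal allocation becomes infeasible when some served users switch off. An operator who cannot force users to consume has to exclude the second feature. We call an allocation *firm* if all its subsets are feasible. Under a single capacity, and with demands at most $\pi/2$ apart in phase, every feasible allocation is firm. Firmness thus carries the well-behaved case of the complex-demand knapsack problem over to networks.

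We show that firm allocation needs no restriction on the topology or on the phases of the demands. Call a network *matched* if the lines of each cycle have the same impedance angle. This covers all resistive networks, the DC power flow model of transmission markets, all trees, and all AC networks with a uniform resistance-to-reactance ratio. Let the *headroom* $H$ be the ratio of the smallest capacity to the largest demand, and let $\delta=\min\{H-1,1\}$. The results are as follows.

- In any matched network with $n$ users, the lines fall into $O(n/\gamma^2)$ types, up to an error $\gamma$ in the share of each user's current that they carry (Theorem 4.1).
- In the linear model on a matched network with $H>1$, the best firm allocation can be approximated within $\Omega(\delta^4)$, and within $1-O(\sqrt{\log H/H})$ for large $H$. Each user may have her own supplier (Theorem 5.1).
- The ratio $\Omega(\delta^4)$ also holds under the exact AC equations on a matched network with one source. Here the voltages are limited to a disk, and the headroom covers this limit too (Theorem 6.1).
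- Approximation within $n^{\epsilon-1}$ is NP-hard at $H=1$. It is also NP-hard at every fixed $H$ if the lines are unmatched or if firmness is dropped (Theorem 7.1).

Sec. II reviews earlier work and Sec. III defines the problems. Sec. IV proves the structure theorem. Secs. V and VI give the algorithms, Sec. VII gives the hardness results, and Sec. VIII concludes.

## II. RELATED WORK

Yu and Chau [20] introduced the complex-demand knapsack problem for power allocation. It has a PTAS when the phases differ by at most $\pi/2$, and a bi-criteria FPTAS when their spread is bounded away from $\pi$ [4]. For radial AC networks under phase restrictions, there are a greedy algorithm [13], a PTAS for a constant number of lines [14], and algorithms for paths [11]. Networks of bounded treewidth can be handled with an additive feasibility tolerance [1]. For general networks, [12] and [13] give hardness results. Firmness itself is not a new requirement. Transmission rights issued as options must be feasible under every pattern of exercise [10].

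The condition $H\ge1$ is the no-bottleneck assumption of unsplittable flow. It gives constant ratios on trees [5], and for a single source when routes can be chosen freely [7]. Firm allocation with $m$ lines is essentially a packing program, for which general rounding gives the ratio $m^{-O(1/H)}$ [18]. That ratio is constant only for $H=\Omega(\log m)$. The bounds of [6] depend on column sums, which are unbounded here. We know of no earlier constant ratio for meshed networks at constant headroom.

Our rounding uses the ordering method of Chan and Har-Peled [3] and Ene, Har-Peled and Raichel [8], analyzed by double sampling [19]. Their applications draw the required sparsity from geometry. The main contribution here is that electrical flows have such sparsity in every graph. The proof uses the transfer-current identity [2]. Its accounting of small determinants at nodes resembles Serre's collision estimates [17]. Localization of electrical flows [16] is a different property, which bounds their average length.

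## III. PROBLEM DEFINITIONS AND NOTATIONS

### A. Electric Networks

A network is a connected multigraph $G=(N,E)$ with arbitrarily oriented lines. Line $e$ has a capacity $C_e$ and an impedance $Z_e\ne0$ with nonnegative real and imaginary parts. Balanced current injections then determine the line currents uniquely.

There is a set $\mathcal N$ of $n$ users. User $k$ has a node $s_k$, a supplier node $t_k$, a demand $d_k\in\mathbb C$ and a utility $u_k\ge0$. Let $A_{ek}$ be the current on $e$ when one unit enters at $t_k$ and leaves at $s_k$. The matrix $A$ is known as the matrix of distribution factors.

The network is *matched* if $\arg Z_e$ is constant on every cycle, or equivalently on every biconnected block. In that case, replacing each $Z_e$ by the resistance $r_e\triangleq\operatorname{Re}Z_e+\operatorname{Im}Z_e$ multiplies each cycle equation by a nonzero constant. So $A$ is real, and equals the matrix of this *resistive copy*.

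### B. Linear Model

An allocation $S\subseteq\mathcal N$ is *feasible* if

$$\Big|\sum_{k\in S}A_{ek}d_k\Big|\le C_e\quad\text{for all }e\in E. \tag{1}$$

With one line this is the complex-demand knapsack constraint. With real data it is the DC power flow model. The headroom is $H\triangleq\min_eC_e/\max_k|d_k|$.

### C. AC Model

All users have the same supplier $s_G$, whose voltage is 1. At voltage $V$, a served user $k$ draws the current

$$J_k(V)\triangleq\overline{d_k}\,V|V|^{q_k-2},\qquad q_k\in[0,2].$$

The exponent $q_k=0$ gives a constant-power load, and $q_k=2$ gives an impedance load as in [12]. Given $0<\Delta\le1/4$, an allocation is *feasible* if Kirchhoff's and Ohm's laws have a solution with

$$|I_e|\le C_e\ \text{ for all }e,\qquad |V_v-1|\le\Delta\ \text{ for all }v. \tag{2}$$

Under (2), user $k$ draws at most $w_k\triangleq|d_k|/(1-\Delta)$. Let $Z_{vk}$ be the voltage drop at $v$ when $k$ alone draws a unit current, and let $D_{vk}\triangleq\operatorname{Re}Z_{vk}+\operatorname{Im}Z_{vk}$. The headroom is the largest $H$ such that

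$$Hw_k\le C_e\quad\text{and}\quad HD_{s_kk}w_k\le\Delta\qquad\text{for all }e,k. \tag{3}$$

These conditions concern one user at a time and do not limit the total demand.

### D. Firm Allocations and Approximation Algorithms

**Definition 3.1:** An allocation is *firm* if all its subsets are feasible. OPT denotes the largest utility $u(S)=\sum_{k\in S}u_k$ of a firm allocation. An *$\alpha$-approximation* is a randomized polynomial-time algorithm whose output is always firm and has expected utility at least $\alpha\cdot\mathrm{OPT}$.

We write $\|\cdot\|$ for the maximum norm, $\mathbf 1_S$ for the indicator vector of $S$, $x(S)=\sum_{k\in S}x_k$, and $y^+=\max\{y,0\}$. Inputs are rational. Where an algorithm needs $|d_k|$, a rational upper bound with relative error $\delta/4$ suffices and changes only the constants.

## IV. STRUCTURE OF CURRENTS IN ELECTRIC NETWORKS

In a tree, $A$ has only $O(n)$ distinct rows, since the paths of $n$ users branch at only $O(n)$ nodes. This section shows that an approximate form of this fact holds in every topology.

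*Theorem 4.1:* For every matched network with $n$ users and every $\gamma\in(0,1]$, the rows of $A$ are covered by at most $129\,n/\gamma^2$ balls of radius $\gamma$ in the maximum norm.

The proof selects lines whose rows point in different directions. It then charges them to the branch points of a random spanning tree.

*Proof:* We work in the resistive copy. Let $a_e\in\mathbb R^n$ be the row of line $e$, let $\epsilon=\gamma/2$, and let $K$ be the set of all nodes $s_k,t_k$. Thus $|K|\le2n$.

**Step 1: selecting lines.** Define $a\wedge b\triangleq\max_{i,j}|a_ib_j-a_jb_i|$. For $c\neq0$, choose $l$ with $|c_l|=\|c\|$ and put $\beta=b_l/c_l$. Then

$$\|b-\beta c\|\le\frac{b\wedge c}{\|c\|},\qquad|\beta|\le\frac{\|b\|}{\|c\|}. \tag{4}$$

Since $a\wedge b\le|\beta|(a\wedge c)+2\|a\|\,\|b-\beta c\|$, all vectors $a,b,c$ satisfy

$$\|c\|\,(a\wedge b)\le2\max\{\|a\|,\|b\|\}\,(a\wedge c+b\wedge c). \tag{5}$$

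Scan the lines with $\|a_e\|>\epsilon$ in order of nonincreasing norm. Select $e$ if $a_e\wedge a_{e'}>\epsilon\|a_{e'}\|$ for every previously selected $e'$. Let $E^*$ be the set of selected lines.

By (4), every row is within $\epsilon$ of $0$ or of some $\beta a_e$ with $e\in E^*$ and $|\beta|\le1$. By (5), distinct $e,e'\in E^*$ satisfy

$$\epsilon\|c\|\le2(c\wedge a_e+c\wedge a_{e'})\quad\text{for all }c. \tag{6}$$

We will prove that

$$\sum_{e\in E^*}\|a_e\|\le\frac{16n}{\epsilon}. \tag{7}$$

This suffices. Take as centers the points of the segments $[-a_e,a_e]$, $e\in E^*$, whose norms are multiples of $\epsilon$, together with $0$. Every row is within $2\epsilon=\gamma$ of a center, and there are at most $1+32n/\epsilon^2\le129n/\gamma^2$ centers.

**Step 2: removing the other nodes.** Split each selected line into three lines in series with the same total resistance, and regard the middle one as the selected line. Its row is unchanged. The selected lines now have distinct endpoints, none of them in $K$.

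Eliminate every node that is neither in $K$ nor one of these endpoints, using the star–mesh transformation. Discard loops and keep parallel lines separate. The result is a connected resistive network with the same potentials at the remaining nodes, so the selected lines keep their rows. From now on, $A$ and $a_f$ refer to this network.

Let $E_1$ consist of the lines joining $K$ to an endpoint of a selected line. Let $E_2$ consist of the lines joining endpoints of two different selected lines.

Let $v$ be an endpoint of $e\in E^*$, and orient its lines away from $v$. Their rows sum to zero, and the rows of lines parallel to $e$ are positive multiples of $a_e$. Hence $\|a_e\|$ is at most the sum of $\|a_f\|$ over the lines $f\in E_1\cup E_2$ at $v$. Summing over both endpoints of all selected lines gives

$$\sum_{e\in E^*}\|a_e\|\le\sum_{f\in E_1\cup E_2}\|a_f\|. \tag{8}$$

**Step 3: a random spanning tree.** Choose a spanning tree $T$ with probability proportional to the product of its conductances. Let $A^{(T)}$ be the matrix of distribution factors when all current is routed in $T$. The entries and the $2\times2$ minors of $A$ are the expectations of those of $A^{(T)}$. We recall the proof of this classical fact.

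Let $B$ be the incidence matrix and let $P$ have the users' unit injections as columns, both with the row of one node deleted. Let $Y$ be the diagonal matrix of conductances, and $L=BYB^\top$. Then $A=YB^\top L^{-1}P$, and the rows of $A^{(T)}$ in $T$ form $B_T^{-1}P$. For any $n\times|E|$ matrix $X$, Sylvester's identity and the Cauchy–Binet formula give

$$\det(I+XA)=\frac{\det\big((B+PX)YB^\top\big)}{\det L}=\mathbb E\det\big(I+XA^{(T)}\big).$$

Comparing the coefficients of degrees one and two in $X$ proves the fact. Applied to the original network, it also gives $|A_{ek}|\le1$.

**Step 4: charging.** Let $T_K$ be the smallest subtree of $T$ containing $K$. Call a node a *junction* if it is in $K$ or has degree at least 3 in $T_K$. All leaves of $T_K$ are in $K$, so there are at most $2|K|$ junctions. Suppressing the other nodes leaves a tree on the junctions, so their degrees sum to at most $4|K|$. For an endpoint $v$ of a line $f$, define

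$$\pi(f,v)\triangleq\Pr[f\in T_K\text{ and }v\text{ is a junction}].$$

Then

$$\sum_{f,v}\pi(f,v)\le8n. \tag{9}$$

If $f\in E_1$ has endpoint $v\in K$, Step 3 gives $\|a_f\|\le\Pr[f\in T_K]=\pi(f,v)$.

Now let $f\in E_2$ meet the selected line $e$ at $v$. Orient $e$ into $v$ and $f$ out of $v$. In the rows $e,f$ of $A^{(T)}$, each column has entries in $\{0,\pm1\}$, and two nonzero entries are equal. So every $2\times2$ minor of these rows lies in $\{0,\pm1\}$.

Such a minor vanishes if $e$ or $f$ is outside $T_K$. It also vanishes if both are in $T_K$ and $v$ is not a junction, since the two rows are then equal. Step 3 therefore gives

$$a_f\wedge a_e\le\pi(f,v).$$

The same holds at the other endpoint $v'$ of $f$, where $f$ meets a different selected line. By (6),

$$\|a_f\|\le\frac2\epsilon\big(\pi(f,v)+\pi(f,v')\big).$$

Summing these bounds and using (8) and (9) proves (7). ■

### Discussion

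The order $n/\gamma^2$ is tight for $n\ge2$. Connect two users to one supplier by two feeders, each made of $q$ unit resistances. Join corresponding internal nodes by rungs. Choose their conductances so that each rung carries $1/q$ under the demands $(1,-1)$. They carry nothing under $(1,1)$.

The first feeder then has the rows $(1-\frac j{2q},\frac j{2q})$ for $0\le j<q$. Replace each of its lines by an equivalent series of parallel pairs that split off the fractions $i/q$, for $q/2\le i<q$. This gives $\Omega(q^2)$ rows at pairwise distance at least $1/(4q)$. Finally, take $\lfloor n/2\rfloor$ copies sharing the supplier.

## V. APPROXIMATION OF POWER ALLOCATION IN THE LINEAR MODEL

This section turns Theorem 4.1 into an algorithm.

*Theorem 5.1:* Consider firm allocation in the linear model on a matched network with headroom $H>1$, and let $\delta=\min\{H-1,1\}$. For arbitrary topology, suppliers and complex demands,

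- there is an $\Omega(\delta^4)$-approximation;
- for $H\ge2$, there is a $\big(1-O(\sqrt{\log H/H})\big)$-approximation.

The implied constants are absolute.

For $\kappa\ge1$, call a matrix $M$ with entries in $[0,1]$ and columns $\mathcal N$ *$\kappa$-coverable* if the following holds. For every nonempty $U\subseteq\mathcal N$ and $\gamma\in(0,1]$, its rows restricted to $U$ are covered by at most $\kappa|U|/\gamma^2$ balls of radius $\gamma$.

*Lemma 5.2:* Let $M$ be $\kappa$-coverable and $x\in[0,1]^n$. Let $R$ contain each $k$ independently with probability $px_k$. A randomized algorithm finds $S\subseteq R$ with either of the following guarantees.

(a) For $\delta\in(0,1]$ and $p=c\delta^4/\kappa$, where $c>0$ is a small absolute constant, $\Pr[k\in S\mid k\in R]\ge3/4$, and always

$$(M\mathbf 1_S)_i\le1+\tfrac\delta4\big(1+(Mx)_i\big)\quad\text{for all }i.$$

(b) For $\epsilon\in(0,1/2]$ and $p=1$, $\Pr[k\in S\mid k\in R]\ge1-\epsilon$, and always

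$$(M\mathbf 1_S)_i\le(1+16\epsilon)(Mx)_i+O\big(\epsilon^{-1}\log(\kappa/\epsilon)\big)\quad\text{for all }i.$$

The running time is polynomial in the input size and, in (b), in $1/\epsilon$.

*Proof:* Discard the users with $x_k=0$. Both parts use the same scheme, with parameters $\rho\in(0,1)$, $\eta$, $\theta$ and $\tau_1,\tau_2,\dots$ chosen below.

**Quotas.** For $j\ge1$, let $L_{ij}=\{k:M_{ik}>\rho^j\}$ and $\lambda_j=\rho^{j-1}-\rho^j$. We require

$$|S\cap L_{ij}|\le Q_{ij}\triangleq\tau_j+\eta\,x(L_{i,j+1})\quad\text{for all }i,j. \tag{10}$$

Summing geometric series gives

$$M_{ik}\le\sum_{j:\,k\in L_{ij}}\lambda_j,\qquad\sum_{j:\,k\in L_{i,j+1}}\lambda_j\le\rho^{-2}M_{ik}.$$

So (10) implies

$$(M\mathbf 1_S)_i\le\sum_j\lambda_j\tau_j+\eta\rho^{-2}(Mx)_i. \tag{11}$$

In both parts, $\tau_j\ge n$ for all but polynomially many $j$, so the quotas can be checked efficiently.

**The algorithm.** Say that $k$ is *blocked in* a set $X$ if, for some $i,j$, we have $k\in X\cap L_{ij}$ and $|X\cap L_{ij}|>Q_{ij}$. We will show that every $U\subseteq\mathcal N$ satisfies

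$$\mathbb E[\text{number of users blocked in }R\cap U]\le\theta p\,x(U). \tag{12}$$

By averaging, each nonempty $U$ then has a user $k$ with

$$\Pr[k\text{ is blocked in }R\cap U\mid k\in R]\le\theta.$$

Start from $U=\mathcal N$. Estimate these probabilities within $\theta/2$ by independent sampling. Take the user $k$ with the smallest estimate, record $U_k=U$, remove $k$ from $U$, and repeat. With $O(\theta^{-2}\log(n/\theta))$ samples per estimate, all estimates are accurate with probability at least $1-\theta$.

Now draw $R$, and let $S$ contain each $k\in R$ that is not blocked in $R\cap U_k$. Then $\Pr[k\in S\mid k\in R]\ge1-3\theta$. Also, $S$ always satisfies (10). Otherwise the first removed member $k$ of an overfull $S\cap L_{ij}$ would be blocked in $R\cap U_k$.

**Reducing (12) to a few sets.** Fix $U$, and write $R$ for $R\cap U$. For $\Omega\subseteq U$ and a level $j$, cover the rows restricted to $\Omega$ by balls of radius $\lambda_{j+1}/2$. Each center $z$ defines the set $\{k\in\Omega:z_k>\rho^j-\lambda_{j+1}/2\}$. This gives a family $\mathcal F_j(\Omega)$ of at most $4\kappa|\Omega|/\lambda_{j+1}^2$ sets. For each row $i$, some $F\in\mathcal F_j(\Omega)$ satisfies

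$$L_{ij}\cap\Omega\subseteq F\subseteq L_{i,j+1}. \tag{13}$$

In each part we construct a random $\Omega\supseteq R$ and call certain sets $F\in\mathcal F_j(\Omega)$ *bad*. We check two properties.

1. Given $R$, each blocked user lies in a bad set with probability at least $1/2$.
2. Given $\Omega$, each $F\in\mathcal F_j(\Omega)$ has $\mathbb E\big[|F\cap R|\cdot\mathbf 1_{F\text{ bad}}\big]\le b_j$, for a number $b_j$.

The left side of (12) is then at most

$$8\kappa\,\mathbb E|\Omega|\sum_j b_j/\lambda_{j+1}^2. \tag{14}$$

**Part (a).** Set

$$\rho=\tfrac12,\quad\eta=\tfrac\delta{16},\quad\theta=\tfrac1{12},\quad h=\lceil\log_2(1/\eta)\rceil,\quad\tau_j=1+(j-h)^+.$$

Then $\sum_j\lambda_j\tau_j\le1+2\eta$, so (11) gives the stated bound.

Let $\Omega$ contain each $k\in U$ independently with probability $x_k$. Obtain $R$ by keeping each member of $\Omega$ independently with probability $p$. Call $F$ bad if $r=|F\cap R|$ exceeds $\tau_j+\frac\eta2|F\setminus R|$.

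Given $R$, each other user $l$ is in $\Omega$ with probability at most $x_l$. Suppose $k$ is blocked through $(i,j)$. By Markov's inequality, $|(\Omega\setminus R)\cap L_{i,j+1}|\le2x(L_{i,j+1})$ with probability at least $1/2$. The set $F$ in (13) is then bad and contains $k$. This is property 1.

A bad set has $r\ge\tau_j+1$ and $|F|\le3r/\eta$. Put $\sigma=18p/\eta$, which is at most $1/8$ for small $c$. For such $r$,

$$r\binom{|F|}{r}p^r\le r\,(3ep/\eta)^r\le\sigma^r.$$

So property 2 holds with $b_j=2\sigma^{\tau_j+1}$. Since $\mathbb E|\Omega|=x(U)$, expression (14) equals

$$64\kappa\sigma^2x(U)\sum_j4^j\sigma^{(j-h)^+}\le192\,\kappa\sigma^24^hx(U)=O\Big(\frac{\kappa p}{\delta^4}\Big)\,p\,x(U).$$

This proves (12) for small enough $c$.

**Part (b).** Set

$$\rho=1-\epsilon,\quad\eta=(1+\epsilon)^2,\quad\theta=\tfrac\epsilon3,\quad g_j=4\ln\frac{288\kappa}{\epsilon^6\rho^{3j}},\quad\tau_j=\frac{g_j+2}\epsilon.$$

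We have $\eta\rho^{-2}\le1+16\epsilon$, $\sum_jj\lambda_j=1/\epsilon$ and $\ln(1/\rho)\le2\epsilon$. So (11) gives the stated bound.

Let $R'$ be an independent copy of $R$, and let $\Omega=R\cup R'$. Write $r=|F\cap R|$ and $r'=|F\cap R'|$. Call $F$ bad if $r>g_j/\epsilon+(1+\epsilon)r'$.

Suppose $k$ is blocked through $(i,j)$, and let $\mu=x(L_{i,j+1})$. By Cantelli's inequality, with probability at least $1/2$,

$$|R'\cap L_{i,j+1}|\le\mu+\sqrt\mu\le(1+\epsilon)\mu+1/\epsilon.$$

The set in (13) has $r>\tau_j+(1+\epsilon)^2\mu$, so it is then bad. This is property 1.

Condition on $\Omega$ and on $R\cap R'$. Then $\nu=r+r'$ is fixed, and $r-r'$ is a sum of at most $\nu$ independent uniform signs. A bad set has $r-r'>\frac45(g_j/\epsilon+\epsilon\nu/2)$. By Hoeffding's inequality, this has probability at most $\exp(-g_j/4-\epsilon^2\nu/16)$.

Since $\nu e^{-\epsilon^2\nu/16}\le6/\epsilon^2$, property 2 holds with $b_j=6\epsilon^{-2}e^{-g_j/4}$. As $\mathbb E|\Omega|\le2x(U)$, expression (14) is at most

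$$96\kappa\epsilon^{-4}x(U)\sum_j\rho^{-2j}e^{-g_j/4}=\frac{\epsilon^2}3x(U)\sum_j\rho^j\le\frac\epsilon3x(U).$$

This proves (12). ■

*Proof of Theorem 5.1:* Scale so that $\max_k|d_k|=1$, and hence $C_e\ge H$. Let $S$ be firm and $|\omega|=1$. Applying (1) to the users of $S$ with $\operatorname{Re}(\omega A_{ek}d_k)>0$ gives

$$\sum_{k\in S}\big(\operatorname{Re}(\omega A_{ek}d_k)\big)^+\le C_e. \tag{15}$$

For the first claim, let $M_{ek}=|A_{ek}d_k|$. Theorem 4.1 applies to every subset of users, and $M$ arises from $A$ by a 1-Lipschitz map in each coordinate. So $M$ is 129-coverable.

Let $x\in[0,1]^n$ maximize $\sum_ku_kx_k$ subject to $Mx\le C$. Summing (15) over $\omega\in\{\pm1,\pm\mathbf i\}$ shows that every firm $S$ has $M\mathbf 1_S\le4C$. So $x$ has value at least $\mathrm{OPT}/4$.

Lemma 5.2(a) returns a set $S$ of expected utility $\Omega(\delta^4)\,\mathrm{OPT}$. Since $C_e\ge1+\delta$,

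$$(M\mathbf 1_S)_e\le1+\tfrac\delta4(1+C_e)\le\big(1-\tfrac\delta2\big)C_e+\tfrac\delta2C_e=C_e. \tag{16}$$

By the triangle inequality, $S$ is firm.

For the second claim, we may assume that $H$ exceeds a large constant, since the claim is otherwise vacuous. We may also assume $H<n$, since otherwise $\mathcal N$ is firm. Put $\epsilon=\sqrt{\log H/H}$.

Choose $O(1/\epsilon)$ rational points $\omega$ on the unit circle such that $\max_\omega\operatorname{Re}(\omega z)\ge(1-\epsilon)|z|$ for all $z$. Let $M$ have a row for each pair $(e,\omega)$, with the coefficients in (15). By Theorem 4.1, $M$ is $O(1/\epsilon)$-coverable.

The linear program with the constraints (15) has an optimum $x^*\in[0,1]^n$ of value at least OPT. Apply Lemma 5.2(b) to $(1-c'\epsilon)x^*$. Its additive term is $O(\epsilon^{-1}\log H)=O(\epsilon C_e)$. For a large enough constant $c'$, each row $(e,\omega)$ therefore has load at most $(1-\epsilon)C_e$. Every subset of the output then satisfies (1), and the expected utility is $(1-O(\epsilon))\,\mathrm{OPT}$. ■

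## VI. APPROXIMATION OF POWER ALLOCATION IN AC NETWORKS

We now include voltage limits and the nonlinear dependence of the loads on the voltages.

*Theorem 6.1:* Consider firm allocation in the single-source AC model on a matched network, with $\Delta\le1/4$ and headroom $H>1$ in the sense of (3). For arbitrary topology and complex demands, there is an $\Omega(\delta^4)$-approximation, where $\delta=\min\{H-1,1\}$. The implied constant is absolute.

The power flow equations are not relaxed. Every subset of the output has an exact solution satisfying (2).

*Proof:* The number $D_{vk}$ is the voltage drop in the resistive copy. We first show that

$$|Z_{vk}|\le D_{vk}\le\sqrt2\,|Z_{vk}|. \tag{17}$$

Follow a simple path from $s_G$ to $v$. Consider a block that it traverses, entering at node $b$. In this block, the unit current of $k$ either vanishes, or enters at $b$ and leaves at one other node. So $b$ has the highest potential of the block in the resistive copy. The block therefore contributes to $Z_{vk}$ a nonnegative multiple of its common ratio $Z_e/r_e$. Hence $Z_{vk}$ lies in the closed first quadrant, which gives (17).

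Consider the following linear program over $x\in[0,1]^n$:

$$\max\sum_ku_kx_k\quad\text{subject to}\quad\sum_k|A_{ek}|w_kx_k\le C_e\ \ \forall e,\qquad\sum_kD_{vk}w_kx_k\le\Delta\ \ \forall v. \tag{18}$$

By superposition, the network equations for a served set $T$ are

$$V_v=1-\sum_{k\in T}Z_{vk}J_k(V_{s_k}),\qquad I_e=\sum_{k\in T}A_{ek}J_k(V_{s_k}). \tag{19}$$

**Integral solutions of (18) are firm.** Let $\mathbf 1_S$ satisfy (18), and let $T\subseteq S$. By (17), the right side of the first equation in (19) maps the set $\{V:|V_v-1|\le\Delta\text{ for all }v\}$ continuously into itself. Brouwer's theorem gives a solution in this set. Its currents satisfy $|I_e|\le C_e$ by (18).

**The value of (18) is at least $\mathrm{OPT}/21$.** If $|V-1|\le\Delta\le1/4$, then $|J_k(V)|\ge(1-\Delta)^2w_k\ge\frac9{16}w_k$. Moreover, the argument of $J_k(V)$ is within $\arcsin\frac14<15^\circ$ of that of $\overline{d_k}$.

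Let $S$ be firm. Take either $y_k=A_{ek}$ and $b=C_e$, or $y_k=Z_{vk}$ and $b=\Delta$. Split $S$ into four classes according to the quadrant of $y_k\overline{d_k}$.

Each class $T$ is feasible. In a solution for $T$ satisfying (2), all terms $y_kJ_k$ lie within $60^\circ$ of the bisector of the quadrant. Hence

$$b\ge\Big|\sum_{k\in T}y_kJ_k\Big|\ge\frac9{32}\sum_{k\in T}|y_k|w_k.$$

Summing over the classes gives $\sum_{k\in S}|y_k|w_k\le\frac{128}9b$. By (17) and $\frac{128}9\sqrt2<21$, the vector $\mathbf 1_S/21$ satisfies (18).

**Rounding.** Let $x$ be optimal for (18). Apply Lemma 5.2(a) to the 129-coverable matrix $M_{ek}=|A_{ek}|w_k/\max_lw_l$. As in (16), the resulting set $S\subseteq R$ satisfies the line constraints of (18). Let $S'$ consist of the users $k\in S$ with

$$\sum_{l\in R\setminus\{k\}}D_{s_kl}w_l\le\frac{\delta\Delta}2.$$

Given $k\in R$, the left side has expectation at most $p\Delta$. So the test fails with probability at most $2p/\delta\le1/4$, and $\Pr[k\in S']\ge px_k/2$.

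Let $\psi(v)=\sum_{l\in S'}D_{vl}w_l$. By (3), each $k\in S'$ has

$$\psi(s_k)\le\frac\Delta{1+\delta}+\frac{\delta\Delta}2\le\Delta.$$

The function $\psi$ vanishes at $s_G$. In the resistive copy it is harmonic away from $s_G$ and the nodes of $S'$. By the maximum principle, $\psi\le\Delta$ everywhere. Thus $\mathbf 1_{S'}$ satisfies (18), so $S'$ is firm. Its expected utility is at least $p\cdot\mathrm{OPT}/42$. ■

## VII. HARDNESS OF POWER ALLOCATION WITHOUT THE ASSUMPTIONS

This section shows that strict headroom, matched lines and firmness are each needed.

*Theorem 7.1:* Fix $\epsilon>0$ and $H_0,\beta\ge1$. In both models, and with a single supplier, it is NP-hard to approximate each of the following within $n^{\epsilon-1}$.

(i) The best firm allocation in a resistive network with $H=1$.

(ii) The best firm allocation with $H\ge H_0$, when every impedance has argument $0$ or $\varphi$. Here $\varphi\in(0,\pi/2]$ is any fixed argument of a complex number $\zeta$ with rational parts.

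(iii) The best feasible, not necessarily firm, allocation in a resistive network with $H\ge H_0$ and real demands of both signs, even if capacities may be exceeded by the factor $\beta$.

Part (i) adapts the width-one hardness of packing programs [6]. Part (ii) uses the fact that passive ladders can have gain above one [9]. The tree in part (iii) follows discrepancy constructions such as [15].

*Proof:* We begin with the linear model. A user can be *spread* according to a probability vector $\mu$ on the nodes. Place her at a new node, and join it to each $v$ in the support of $\mu$ with conductance $\lambda\mu(v)$. Eliminating the new node shows that, as $\lambda\to0$, she draws the fraction $\mu(v)$ of her demand at $v$ and has no other effect.

We describe each construction in the limit $\lambda\to0$. All currents are rational functions of $\lambda$ with polynomial degree and coefficient length. So a $\lambda$ of polynomial length makes the errors smaller than the margins below.

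Parts (i) and (ii) reduce from maximum independent set on $n$ vertices, which is NP-hard to approximate within $n^{\epsilon-1}$ [21]. Each vertex becomes a user with unit demand and unit utility.

**Part (i).** Take a star of unit resistances with center $s_G$ and leaves $v_1,\dots,v_n$. Spread user $j$ with weight $1-3^{-j}$ at $v_j$, and weight $2\cdot3^{-k}$ at $v_k$ for each neighbor $k>j$. These weights sum to less than 1, and the remainder goes to $s_G$. All capacities are 1.

If adjacent users $j<k$ are served, the line to $v_k$ carries at least $1+3^{-k}$. If an independent set is served, that line carries $1-3^{-k}$ when $k$ is served, and at most $2(k-1)3^{-k}\le2/9$ otherwise. The lines used for spreading carry at most $1-3^{-n}$. So the firm allocations are exactly the independent sets.

**Part (ii).** Let $c=\lfloor\pi/(2\varphi)\rfloor+1$, so that $\operatorname{Re}\zeta^{-c}<0$. A *stage* is a path $z_0,\dots,z_c=s_G$ of lines with impedance $\zeta/\eta$, together with unit resistances from $z_0,\dots,z_{c-1}$ to an output node.

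Short-circuit the output to $s_G$ and draw a unit current at the input $z_0$. The last line of the path carries $(\eta/\zeta)^c(1+O(\eta))$. The short circuit carries the rest,

$$g=1-(\eta/\zeta)^c(1+O(\eta)).$$

For a small fixed rational $\eta>0$, we have $|g|>1$.

Chain $h=O(\log n)$ stages, with $|g|^h\ge nH_0$, identifying each output with the next input. Scale the impedances of stage $l$ by $\lambda^l$. Join the last output to $s_G$ by a *final line* of resistance $\lambda^{h+1}$. In the limit, the final line carries $g^h$ times the input current.

Build one chain for each edge of the graph. Spread each user with weight $1/n$ at the inputs of the chains of her edges, and put the remainder at $s_G$. Give each final line a rational capacity between $1.4|g|^h/n$ and $1.6|g|^h/n$. Give all other lines capacities that are at least $H_0$ and too large to bind. A final line is overloaded exactly when both ends of its edge are served. Again the firm allocations are the independent sets.

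**Part (iii).** We reduce from exact cover by 3-sets. Introduce a binary variable $z_\sigma$ for each set $\sigma$. For $0\le j\le L$, let $y_j$ be a sum of $2^j$ further binary variables. With a parameter $t\in[0,1]$, consider the linear forms

$$\sum_{\sigma\ni i}z_\sigma-t\quad\text{for each element }i,\qquad y_j-2^jt\quad\text{for }0\le j\le L.$$

If an exact cover exists, all forms can vanish with $t=1$.

Conversely, suppose all forms have absolute value at most $1/4$. Induction on $j$ gives $2^j|t-y_0|\le1/4$ for all $j\le L$. If $y_0=1$, then $z$ is an exact cover. So in a "no" instance with $t>2^{-L}$, every assignment gives some form an absolute value above $1/4$.

Let $\ell_1,\dots,\ell_f$ be the forms. Take a complete $2f$-ary tree of constant depth $h$. Each internal vertex has its own copy of the binary variables, while $t$ is shared. Label its children $\ell_1,-\ell_1,\dots,\ell_f,-\ell_f$ from left to right, evaluated on that copy. Number the leaves $1,\dots,P$ from left to right, and let $\Phi(i)$ be the sum of the labels on the path to leaf $i$. In a "no" instance with $t>2^{-L}$, we can always descend to a label above $1/4$. So some leaf has $\Phi(i)>h/4$.

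The network has two feeders of unit resistances, each with nodes $0=s_G,1,\dots,P$. Suppose sibling labels $\ell,-\ell$ lie above the leaves in $(a,b]$ and $(b,c]$, respectively. Put load $2\ell$ at node $b$ of the first feeder, and load $\ell$ at each of the nodes $a$ and $c$ of the second. After doing so for all such pairs, the currents on the $i$-th lines of the two feeders differ by $\Phi(i)$.

These loads are realized by spreading. Each binary variable becomes a user with demand 4 or 12 and utility 0. The terms in $t$ form a fixed nonpositive pattern with total $-4Qt$, for an integer $Q$. Represent them by $Q$ identical users with demand $-4$ and utility 1, so that $t$ is the fraction of them served. Give every line capacity $C=12H_0+1$, and take $h>8\beta C+4$.

In a "yes" instance, utility $Q$ is feasible, with zero current on both feeders. In a "no" instance, every allocation within $\beta$ times the capacities has $t\le2^{-L}$, and hence utility at most $2^{-L}Q$. For an exact cover instance of size $m$, we have $n\le(m+L)^{O(h)}2^L$. Taking $L$ to be a large enough constant multiple of $\log m$ gives polynomial size and $2^L>n^{1-\epsilon}$.

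**The AC model.** In each construction, choose a tiny $\Delta$ of polynomial length and multiply the demands by $1-\Delta$. This preserves the headroom of the lines. Then scale down all impedances until $H_0\sqrt2\sum_k|Z_{vk}|w_k\le\Delta$ for all $v$. By Brouwer's theorem, every allocation has a solution within the voltage limits. In every such solution, each user's current has relative error $O(\Delta)$ from its value in the linear model. All the margins above are therefore preserved. ■

## VIII. CONCLUSION AND FUTURE WORK

In matched networks with any fixed headroom above 1, firm power allocation has a constant-factor approximation for every topology and all phase angles of the demands. This holds in the linear model and, under conditions (2) and (3), in the exact single-source AC model. The reason is that $n$ users can distinguish only $O(n)$ types of lines at any fixed accuracy.

We did not optimize the constant in $\Omega(\delta^4)$, and the proven value is too small for practical use. The right dependence on $\delta$ is open. The instances of Theorem 7.1(ii) use impedances of widely different magnitudes, so unmatched networks with comparable impedances may be easier. Another open case is that of allocations that must also survive the failure of a line.
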